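# On Sensing and Replanning Requirements for a Dense Fleet of Data-gathering Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Karaman asked how far ahead a vehicle with drift must see in order to collect nearly as much reward as it could with a complete map. We answer this question, including the leading constant, for a dense fleet of indivisible vehicles on a cylindrical lattice with $n$ sites. Each visit to a target lowers its reward by one unit. The initial rewards are i.i.d. and light-tailed, with standard deviation $\sigma$ and a fixed, arbitrarily small Gaussian component. We assume that $\sigma\gg(\log n)^{3/2}$ and that there are at least a large constant times $\sigma\log n$ visits per target on average.

The fleet sees $S$ steps ahead and replans every $m\le S$ steps, where $S$ is large but small compared with both sides of the field. We prove that the least loss per site, over all policies, is asymptotic to $\sigma^2/(4\pi S(S-m))$ when $S-m\to\infty$. It is asymptotic to $\sigma^2/(4S)$ when each plan is executed to its end, so replanning changes the exponent of the sensing requirement. The main difficulty is that the loss can be far smaller than the cost of rounding a fractional plan to whole vehicles. We show that the optimal rounding cost can be attained online up to a negligible error.

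## I. Introduction

Data-gathering missions are increasingly flown by many small aerial vehicles. The designer of such a system must decide how far ahead the vehicles should sense and how often their routes should be recomputed. Both capabilities cost weight and power. This leads to the question: *How much reward must a fleet lose, whatever algorithm it runs, with a given sensing range and a given replanning rate?*

For example, consider a fleet that sweeps a field of ground sensors. Each passing vehicle downloads the most valuable packet that a sensor still holds. Rich sensors should receive more visits, but a vehicle can only be moved to them from neighboring lanes, and only well in advance. The best assignment at one place therefore depends on rewards far downstream, which the fleet has not yet seen.

In this paper, we determine the resulting loss asymptotically for dense fleets with linearly diminishing rewards. The lower bound covers every policy, and an explicit algorithm attains it.

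### A. Related Work

*1) Maximum-reward motion.* Ma and Karaman [1] introduced the single-vehicle problem and connected it to last-passage percolation. Their iterative algorithm computes the best visible path, follows it to its end, and repeats. For light-tailed rewards, they show that a range logarithmic in the mission length meets any fixed tolerance. They do not determine the least loss achievable with a given range.

The fluctuations of an optimal path [2] and of several disjoint paths [3] are understood in solvable models, but these results concern a planner with a complete map. Fleets with limited sensing are studied in [4], where the objective is the waiting time of targets.

*2) Control with preview.* If vehicles could be divided, our problem would be linear-quadratic control with preview [5]. For a fixed stabilizable system, the cost of finite preview decays exponentially [6]. Our analysis of the divisible problem uses the standard Riccati method, diagonalized by lateral frequency as in [7]. A power law appears because long waves relax slowly. These methods do not handle integer decisions. Lookahead requirements in other discrete settings are studied in [8], [9].

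*3) Surfaces on a disordered substrate.* Optimal rounding turns out to be the ground-state problem for a surface on a disordered substrate. Physicists predict that its height variance grows like the square of a logarithm [10]–[12]; see [13] for rigorous high-temperature results. We need an upper bound of this order, with tails, and we prove it in Appendix D. The proof starts from a known decomposition of a Voronoi cell by spanning trees [14], [15].

We also use statistical tilt symmetry [16], submodular comparison [17], and Gaussian smoothing modulo a lattice [18].

### B. Contributions

Our contribution is three-fold. The first and third results require Assumptions 1 and 2 below: light-tailed rewards with a Gaussian component, and a sufficiently dense fleet.

- We prove that every policy for whole vehicles loses at least as much as the best policy for divisible vehicles, up to a negligible error (Theorem 1). Each is compared with its own full-information optimum.
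- We give an online rounding algorithm. For uniformly distributed fractional parts and lookahead $S$, its expected excess cost over the best offline rounding is $O(S^{-2}\log^3 n)$ per site (Theorem 2).
- We determine the leading term of the least loss for every replanning period (Theorem 3). Table I lists three cases.

**Table I. Summary of results, under Assumptions 1 and 2.**

| Replanning period | Least loss per site | Range at which the loss is $\epsilon$ |
|---|---|---|
| $m=o(S)$ | $\sigma^2/(4\pi S^2)$ | $\sigma/\sqrt{4\pi\epsilon}$ |
| $m=S/2$ | $\sigma^2/(2\pi S^2)$ | $\sigma/\sqrt{2\pi\epsilon}$ |
| $m=S$, as in the algorithm of [1] | $\sigma^2/(4S)$ | $\sigma^2/(4\epsilon)$ |

### C. Organization

Section II formulates the problem. Section III separates it into a divisible problem and a rounding problem. Section IV presents the main results, and Section V discusses their use and their limits. The proofs are in the appendices.

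## II. Problem Formulation

### A. Maximum-reward Motion for a Fleet

We use the two-dimensional state lattice of [1], with periodic lateral boundary and with targets on the edges.

**Dynamics:** Fix a width $W\ge3$ and a mission length $L$, and let $n=WL$. The vertices are the pairs $(t,y)$ with $0\le t\le L$ and $y\in\mathbb Z+t/2$, where $y$ is taken modulo $W$. The $n$ vertices with $t<L$ are the *sites*. A vehicle at $(t,y)$ moves to $(t+1,y\pm\frac12)$. The $2W$ edges leaving time $t$ form *layer* $t$.

Initially there are $2\rho$ vehicles at each vertex, with $\rho$ an integer. Let $u_e\in\{0,1,2,\dots\}$ be the number of vehicles that use edge $e$. Its average over each layer is $\rho$.

**Targets and reward:** The $j$th vehicle on edge $e$ collects $\bar r+\sigma w_e-(j-1)$. The total reward is
$$T(u)=\sum_e\Big[(\bar r+\sigma w_e)u_e-\tfrac12u_e(u_e-1)\Big].$$
The constant $\bar r$ is arbitrary and does not affect the results.

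**Assumption 1.** The $w_e$ are i.i.d. with mean $0$, variance $1$, and $\mathbb E e^{\lambda|w_e|}<\infty$ for some $\lambda>0$. Moreover, $w_e=Y_e+\gamma Z_e$, where $\gamma>0$ and the $Z_e$ are independent standard Gaussians, independent of the $Y_e$.

**Target-sensing region:** Fix $1\le m\le S$. At each time $t=0,m,2m,\dots$, the fleet knows the rewards in all layers before $t+S$, and it fixes its next $m$ moves. A policy may use unlimited memory, computation, and independent randomization.

**Task:** The fleet maximizes its expected reward. The least loss per site is
$$\Delta(S,m)=\frac1n\,\inf_{\text{policies}}\ \mathbb E\Big[\max_{u'}T(u')-T(u)\Big],$$
where the maximum is over all motions of the same fleet of whole vehicles.

**Assumption 2 (dense fleet).** We consider a sequence of instances in which the law of $w_e$ is fixed and
$$S\to\infty,\qquad \frac{S}{\min(W,L)}\to0,\qquad \frac{\sigma}{(\log n)^{3/2}}\to\infty,\qquad \rho\ge C_0\,\sigma\log n .$$
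Here $C_0$ is a sufficiently large constant depending only on the law of $w_e$.

For instance, one may take $\sigma=\log^2n$ and $\rho$ of order $\log^3 n$. Statements made under Assumption 2 hold far enough along the sequence. The letter $C$ denotes constants that depend at most on the law of $w_e$.

### B. Data Gathering with Gaussian Noise

The sum $\sum_eu_e$ is the same for all motions. Hence, up to a term that does not depend on the motion,
$$T(u)=-\tfrac12\sum_e(u_e-\rho-\sigma w_e)^2. \tag{1}$$

This gives a second reading of the task, close to the inference problem of [1]. Each target has an unknown parameter with prior precision $\bar\beta-\sigma w_e$, and each visit adds one unit of precision. The fleet tries to bring all posterior precisions to the common level $\bar\beta+\rho$, in the least-squares sense.

## III. Preliminaries: Height Functions, Divisible Fleets, and Rounding

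### A. The Height Function

Place a node $(t,y)$, with $y\in\mathbb Z+(t+1)/2$, in each gap between neighboring vertices at time $t$. These nodes form *row* $t$. For a function $h$ on the nodes, write $h_t$ for its row $t$. Given $h$ with $h_0=0$, set
$$
\begin{aligned}
u_{(t,y)\to(t+1,y+1/2)}&=\rho+h_t(y+\tfrac12)-h_{t+1}(y),\\
u_{(t,y)\to(t+1,y-1/2)}&=\rho+h_{t+1}(y)-h_t(y-\tfrac12).
\end{aligned}
$$
The flow through vertex $(t,y)$ is then $2\rho+h_t(y+\frac12)-h_t(y-\frac12)$, both on entry and on exit. Conversely, a conserved integer flow with the given initial condition determines an integer $h$, row by row. Choosing the moves in layer $t$ therefore amounts to choosing $h_{t+1}$.

Let $H$ be the graph with an edge from each node $(t,y)$ to each of $(t+1,y\pm\frac12)$. Each edge of $H$ crosses one lattice edge, and we give the two the same name. Write $\nabla h(e)$ for the increment of $h$ along $e$. Then $u_e-\rho=\pm\nabla h(e)$, and we put $\xi_e=\pm\sigma w_e$ with the same sign. By (1), the fleet minimizes
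$$J(h)=\tfrac12\|\nabla h-\xi\|^2$$
over $h\in\mathbb Z^n$, subject to $u\ge0$. The constraint holds whenever $\|\nabla h\|_\infty\le\rho$.

Define the *energy* $\mathcal E(f)=\frac12\|\nabla f\|^2$, and let $g^*$ minimize $J$ over $\mathbb R^n$. By orthogonal projection,
$$J(h)=J(g^*)+\mathcal E(h-g^*). \tag{2}$$

### B. The Divisible Fleet

A *schedule* is a nondecreasing integer function $\kappa$ on $\{0,\dots,L-1\}$ with $t<\kappa(t)\le L$. A random height $h$ is *$\kappa$-adapted* if each $h_{t+1}$ is determined by the layers before $\kappa(t)$ and by independent randomization. We use the schedules
$$\kappa_{S,M,R}(t)=\min\Big\{L,\ S+M\big\lfloor (t-R+1)_+/M\big\rfloor\Big\},\qquad M+R\le S+1 .$$
The policies of Section II are $\kappa_{S,m,1}$-adapted.

Let $z(\theta)=\dfrac{1-|\sin\theta|}{1+|\sin\theta|}$, and define
$$\varphi(j)=\frac1\pi\int_0^\pi z(\theta)^j\,d\theta,\qquad \psi_W(d)=\frac1W\sum_{i=0}^{W-1}\big(1-z(\tfrac{\pi i}W)\big)\,z(\tfrac{\pi i}W)^{d-1}.$$
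We use the convention $0^0=1$.

**Proposition 1.** *Suppose Assumption 1 holds. For each schedule $\kappa$ there is a real $\kappa$-adapted height $g^\kappa$, linear in $\xi$, with the following properties. Write $\Lambda(\kappa)=\mathbb E\,\mathcal E(g^\kappa-g^*)$.*

*(i) Every $\kappa$-adapted $h$ with finite second moments satisfies*
$$\mathbb EJ(h)=\mathbb EJ(g^*)+\Lambda(\kappa)+\mathbb E\,\mathcal E(h-g^\kappa).$$

*(ii) With $d_t=\kappa(t)-t$, and with sums over the $t$ for which $\kappa(t)<L$,*
$$\sum_t\big[\psi_W(d_t)-2\psi_W(L-t)\big]_+\ \le\ \frac{4\Lambda(\kappa)}{\sigma^2W}\ \le\ \sum_t\psi_W(d_t).$$

*(iii) $\operatorname{Var}\nabla g^\kappa(e)\le C\sigma^2$ for every edge $e$.*

The proof is given in Appendix A. For $\kappa\equiv L$ we have $g^\kappa=g^*$.

**Lemma 1.** *Suppose $S\to\infty$ and $S/\min(W,L)\to0$. If $S'=S-R+1\ge\max(M,S/2)$, then*
$$\Lambda(\kappa_{S,M,R})\sim n\sigma^2\,\frac{\varphi(S'-M)-\varphi(S')}{4M}.$$
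*If also $S'-M\to\infty$, this is asymptotic to $n\sigma^2/(4\pi S'(S'-M))$.*

The proof is given in Appendix B.

### C. The Rounding Problem

If $h$ is an integer height and $g$ is a real one, the rounding error $x=h-g$ is congruent to $-g$ modulo $1$. For *offsets* $\omega\in(\mathbb R/\mathbb Z)^n$, let $x^*(\omega)$ minimize $\mathcal E(x)$ subject to $x\equiv\omega$, with $x_0=0$. Ties in all minimizations are broken lexicographically. Define
$$Q=\mathbb E\,\mathcal E(x^*(\omega))\qquad\text{for uniform }\omega .$$

Rounding to the nearest integer shows that $Q\le n$. This bounds the effect of rounding only by a constant per site. That is not enough, because $\sigma^2/S^2$ may be as small as a negative power of $n$. The next two lemmas give finer control.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold. For every schedule $\kappa$, the conditional law of $g^\kappa \bmod 1$ given $g^\kappa-g^*$ has a density that lies between $1-n^{-3}$ and $1+n^{-3}$.*

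**Lemma 3.** *There is an absolute constant $C_1$ such that $K=\lceil C_1(\log n)^{3/2}\rceil$ has the following property. Let $x^*$ be the minimizer for uniform offsets on a cylinder of width $W$ and any length $\ell\le L$. If the rows of two nodes $v,v'$ differ by at most $2W$, then*
$$\mathbb P\big(|x^*(v)-x^*(v')|>K\big)\le n^{-12}.$$

The proofs are given in Appendices C and D. In Lemma 3, one of the nodes may lie in row $0$, where $x^*=0$.

## IV. Analysis of the Fleet Problem

### A. Fundamental Limits

**Theorem 1 (Lower bound for all policies).** *Suppose Assumptions 1 and 2 hold, and let $J_{\rm opt}$ be the least value of $J$ over all motions of the fleet. Then*
$$\mathbb EJ_{\rm opt}=\mathbb EJ(g^*)+Q+O(\sigma^2/n), \tag{3}$$
*and*
$$n\,\Delta(S,m)\ge\Lambda(\kappa_{S,m,1})-C\sigma^2/n .$$

The proof is given in Appendix E. The planner with a complete map must round $g^*$, and an online planner must in effect round $g^\kappa$. By Lemma 2, the two rounding problems have almost the same law, so the cost $Q$ cancels.

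### B. The Overlapping Rounding Algorithm

To match this bound, we must attain the cost $Q$ without seeing all the offsets. Fix integers $1\le R\le M$. The algorithm plans $M+R$ layers at a time and keeps $M$ of them.

> **Algorithm 1: Overlapping rounding**
>
> 1. Set $t=0$ and $x_0=0$.
> 2. While $t+M+R\le L$, minimize the energy of layers $t,\dots,t+M+R-1$. In this minimization, row $t$ is fixed at $x_t$, row $t+M+R$ is set to zero, and the rows between are congruent to $\omega$. Keep rows $t+1,\dots,t+M$, and increase $t$ by $M$.
> 3. Minimize the energy of the remaining layers, with row $t$ fixed and all later rows congruent to $\omega$. Keep these rows.
>
> On output, an entry of absolute value greater than $6K$ is replaced by its representative in $[-\frac12,\frac12)$.

The decision made at time $t$ uses only the offsets in rows before $t+M+R$.

**Theorem 2 (Online rounding).** *Suppose $1\le R\le M$ and $M+R\le2W$. The output of Algorithm 1 satisfies $x\equiv\omega$ and $\|x\|_\infty\le6K$. If $\omega$ is uniform, then*
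$$\mathbb E\,\mathcal E(x)\le Q+\frac{401\,nK^2}{MR}.$$

The proof is given in Appendix F. The regret of one decision is bounded by the interaction between two rows that are $R$ layers apart. Those rows are random and are selected by the optimization. However, submodularity bounds their interaction by that of two constant rows, and the latter has an explicit expectation.

### C. Sensing Requirements

The following is our main result.

**Theorem 3 (Sensing and replanning requirements).** *Suppose Assumptions 1 and 2 hold. For any choice of $1\le m\le S$ along the sequence,*
$$\Delta(S,m)\sim\sigma^2\,\frac{\varphi(S-m)-\varphi(S)}{4m}.$$
*In particular,*
$$\Delta(S,m)\sim\frac{\sigma^2}{4\pi S(S-m)}\quad\text{if }S-m\to\infty,\qquad\text{and}\qquad \Delta(S,S)\sim\frac{\sigma^2}{4S}.$$

The proof is given in Appendix G. The policy that attains the bound computes the divisible plan with a slightly shorter range. It uses the remaining range to round that plan by Algorithm 1.

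### D. Computation Requirements

The divisible plan is given by the linear recursions of Appendix A. Each step of Algorithm 1 minimizes a sum of convex functions of differences of at most $WS$ integer variables. This is a convex-cost dual network flow problem, for which polynomial-time algorithms are available [19]. At most $L/m+1$ such problems are solved during the mission.

## V. Discussion

*On replanning.* A fleet that executes each plan to its end needs a range of order $\sigma^2/\epsilon$ to lose $\epsilon$ per site. Replanning only twice as often reduces the required range to order $\sigma/\sqrt\epsilon$. Replanning at every step saves only a further factor of $\sqrt2$.

*On agility.* Suppose a lattice step has length $\ell_0$ and lateral displacement $\alpha\ell_0$, where $\alpha$ is the agility of [1]. The target density is then $\lambda=1/(\alpha\ell_0^2)$. A physical range $\mathcal S$ corresponds to $S=\sqrt{\lambda\alpha}\,\mathcal S$. With frequent replanning, the loss per site is therefore asymptotic to $\sigma^2/(4\pi\lambda\alpha\mathcal S^2)$.

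*On the scope of the results.* The fleet shares its observations across the whole width. The proofs use planarity and the linear decrease of the rewards. They also use a density large enough that the constraint $u\ge0$ is rarely active. We make no claim for a single vehicle, for fleets of bounded density, or for general concave rewards. Whether the exponent $2$ persists at bounded density is a natural next question.

## VI. Conclusion

For a dense fleet with linearly diminishing rewards, we determined the least loss caused by a finite sensing range and a finite replanning rate. Under Assumptions 1 and 2, indivisibility costs almost the same with and without a complete map. Executing plans to their end changes the order of the loss from $S^{-2}$ to $S^{-1}$.

## Appendix A: Proof for Proposition 1

**Completing squares.** On functions on $\frac12\mathbb Z/W\mathbb Z$, define the commuting operators
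$$Af(y)=\tfrac12\big[f(y+\tfrac12)+f(y-\tfrac12)\big],\qquad Df(y)=\tfrac12\big[f(y+\tfrac12)-f(y-\tfrac12)\big].$$
Let $\Sigma=(D^{\mathsf T}D)^{1/2}$, so that $A^2=I-\Sigma^2$. A row lives on either the integers or the half-integers. On each of these classes, $\Sigma$ has eigenvalues $s=\sin(\pi i/W)$ for $0\le i<W$.

Let $\xi_t^\pm(y)$ be the value of $\xi$ on the edge from $(t,y\pm\frac12)$ to $(t+1,y)$. Put $a_t=(\xi_t^++\xi_t^-)/2$ and $b_t=(\xi_t^--\xi_t^+)/2$. These vectors are centered and uncorrelated, and each has covariance $\frac{\sigma^2}2I$. The contribution of layer $t$ to $J$ is
$$\|h_{t+1}-Ah_t-a_t\|^2+\|Dh_t-b_t\|^2 .$$

Starting from $P_L=0$ and $\mu_L=0$, define
$$P_t=(\Sigma^2+P_{t+1})(I+P_{t+1})^{-1},\qquad \Theta_t=A(I+P_t)^{-1},$$
$$\mu_t=D^{\mathsf T}b_t+\Theta_{t+1}(\mu_{t+1}-P_{t+1}a_t).$$
Complete the square in $h_L$, then in $h_{L-1}$, and so on. After the step for $h_{t+1}$, the terms left over from layers $t,\dots,L-1$ are $\langle h_t,P_th_t\rangle-2\langle\mu_t,h_t\rangle$ and a constant. Since $h_0=0$, we obtain
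$$J(h)=J(g^*)+\sum_{t=0}^{L-1}\Big\|(I+P_{t+1})^{-1/2}\big[(I+P_{t+1})h_{t+1}-Ah_t-a_t-\mu_{t+1}\big]\Big\|^2. \tag{4}$$
The vector $\mu_t$ is centered and depends only on layers $t,\dots,L-1$. By backward induction, its covariance is $\frac{\sigma^2}2P_t$.

**Proof of (i).** Put
$$\varepsilon_t=\Theta_{t+2}\cdots\Theta_{\kappa(t)}\,\mu_{\kappa(t)},$$
where an empty product is $I$. Then $\mu_{t+1}-\varepsilon_t$ depends only on the layers before $\kappa(t)$, and $\varepsilon_t$ is independent of those layers. Define $g^\kappa_0=0$ and
$$(I+P_{t+1})g^\kappa_{t+1}=Ag^\kappa_t+a_t+\mu_{t+1}-\varepsilon_t. \tag{5}$$
This height is $\kappa$-adapted. By (4), $g^*$ satisfies the same recursion without $\varepsilon_t$.

With $f=h-g^\kappa$, the bracket in (4) equals $(I+P_{t+1})f_{t+1}-Af_t-\varepsilon_t$. The part involving $f$ is independent of $\varepsilon_t$, so the cross terms have mean zero. The squares of the parts involving $f$ sum to $\mathcal E(f)$, by (4) with $\xi=0$. This proves (i), with
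$$\Lambda(\kappa)=\sum_t\mathbb E\big\langle\varepsilon_t,(I+P_{t+1})^{-1}\varepsilon_t\big\rangle. \tag{6}$$
Taking $h=g^\kappa$ and using (2) shows that (6) equals $\mathbb E\,\mathcal E(g^\kappa-g^*)$.

**Proof of (ii).** Fix an eigenvalue $s$, and let $z=(1-s)/(1+s)$. By induction, the corresponding eigenvalues of $P_t$, $I+P_t$, and $\Theta_t^2$ are
$$s\,\frac{1-z^{L-t}}{1+z^{L-t}},\qquad (1+s)\frac{1+z^{L-t+1}}{1+z^{L-t}},\qquad z\Big(\frac{1+z^{L-t}}{1+z^{L-t+1}}\Big)^2. \tag{7}$$
In particular, $0\preceq P_t\preceq\Sigma$.

Write $d=\kappa(t)-t$ and $k=L-\kappa(t)$. The product of the $\Theta_j^2$ telescopes, so this eigenvalue contributes
$$\frac{\sigma^2}4(1-z)z^{d-1}\cdot\frac{1-z^{2k}}{(1+z^{k+d})(1+z^{k+d-1})}$$
to term $t$ of (6). The last fraction vanishes when $k=0$. It is always at most $1$, and it is at least $(1-z^k)/(1+z^k)\ge1-2z^k$. Summing over the eigenvalues proves (ii), since $d+k=L-t$.

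**Proof of (iii).** The vector $\nabla g^*$ is an orthogonal projection of $\xi$, so its entries have variance at most $\sigma^2$. The difference $\delta=g^\kappa-g^*$ satisfies
$$\delta_{t+1}=\Theta_{t+1}\delta_t-(I+P_{t+1})^{-1}\varepsilon_t. \tag{8}$$

Consider components in the eigenspace of $\Sigma$ with eigenvalue $s$, which has dimension at most two in each row. The component of $\varepsilon_t$ has $L^2$ norm at most $\sigma\sqrt s$. By (7), a product of $i$ consecutive operators $\Theta_j$ has norm at most $2z^{i/2}$ on this eigenspace. Thus the component of $\delta_t$ vanishes if $s=0$. Otherwise, its $L^2$ norm is at most
$$\frac{2\sigma\sqrt s}{1-\sqrt z}\le\frac{4\sigma}{\sqrt s}.$$

The energy of $\delta$ in layer $t$ is $\|P_{t+1}\delta_{t+1}+\varepsilon_t\|^2+\|\Sigma\delta_t\|^2$. Its mean is therefore at most $C\sigma^2W$. By rotation symmetry, the $W$ edges of either slope in that layer contribute equally. This proves (iii). ∎

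## Appendix B: Proof for Lemma 1

Let $\psi(d)=\varphi(d-1)-\varphi(d)$. For fixed $d$, the Riemann sum $\psi_W(d)$ converges to $\psi(d)>0$.

For $|\theta|\le\pi/2$ we have $1-z(\theta)\le2|\theta|$, $z(\theta)\le e^{-4|\theta|/\pi}$, and $z(\theta)=1-2|\theta|+O(\theta^2)$. Substitute $\theta=y/d$. If $d\to\infty$ and $d/W\to0$, dominated convergence shows that both $d^2\psi_W(d)$ and $d^2\psi(d)$ tend to
$$\frac1\pi\int_{\mathbb R}2|y|e^{-2|y|}\,dy=\frac1\pi .$$
Hence, for each fixed integer $N\ge2$, we have $\psi_W(d)\sim\psi(d)$ uniformly over $1\le d\le NS$.

Now apply Proposition 1(ii). After the first $R-1$ steps, and while $\kappa(t)<L$, the value $d_t$ runs periodically through $S',S'-1,\dots,S'-M+1$. The sum of $\psi$ over one period is $\varphi(S'-M)-\varphi(S')$. Since $\psi_W$ is decreasing, each of the first $R-1$ steps contributes at most the period average. This gives the upper bound.

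All but $O(NS/M)=o(L/M)$ periods are complete and satisfy $L-t\ge NS$ throughout. In those periods,
$$2\psi_W(L-t)\le2\psi_W(NS)\le(2+o(1))N^{-2}\,\psi_W(d_t).$$
Letting $N\to\infty$ gives the lower bound.

Finally, if $S'-M\to\infty$, then $\psi(d)\sim\frac1\pi\big(\frac1{d-1}-\frac1d\big)$ uniformly over a period, and the sum telescopes. ∎

## Appendix C: Proof for Lemma 2

Let $\mathcal U$ be the space of vectors $\xi$ for which every $\mu_t$ vanishes. We claim that each $f\in\mathbb R^n$ equals $g^\kappa(\xi)$ for some $\xi\in\mathcal U$ with $\|\xi\|\le6\|f\|$.

To see this, choose
$$a_t=(I+P_{t+1})f_{t+1}-Af_t,\qquad b_t=D\Sigma^{-2}\Theta_{t+1}P_{t+1}a_t .$$
The inverse is taken on the range of $\Sigma$, which contains the range of $P_{t+1}$. Then $D^{\mathsf T}b_t=\Theta_{t+1}P_{t+1}a_t$, so all $\mu_t$ vanish, and (5) gives $g^\kappa=f$. Moreover, $\|b\|\le\|a\|\le3\|f\|$, because $0\preceq P_t\preceq\Sigma\preceq I$. The claim follows from $\|\xi\|^2=2\|a\|^2+2\|b\|^2$.

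By Assumption 1, $\xi$ is the sum of $\gamma\sigma Z_{\mathcal U}$ and an independent vector, where $Z_{\mathcal U}$ is a standard Gaussian in $\mathcal U$. Condition on the independent vector. This fixes every $\mu_t$, and hence fixes $g^\kappa-g^*$ by (8).

For $q\in\mathbb Z^n$, the claim with $f=q$ shows that $\langle q,g^\kappa\rangle$ is conditionally Gaussian with variance at least $\gamma^2\sigma^2\|q\|^2/36$. The Fourier coefficient of the conditional law at $q$ therefore has modulus at most
$$\exp\big(-2\pi^2\gamma^2\sigma^2\|q\|^2/36\big)\le\exp\big(-\gamma^2\sigma^2\|q\|^2/2\big).$$
Eventually $\gamma^2\sigma^2\ge10\log n$. The sum of these bounds over $q\ne0$ is then at most $(1+3n^{-5})^n-1\le n^{-3}$. Fourier inversion completes the proof. ∎

## Appendix D: Proof for Lemma 3

Restrict $H$ to rows $0,\dots,\ell$, and merge row $0$ into a single root. The result, still called $H$, is a planar graph. Its dual $H^\dagger$ is the vehicle lattice with the vertices at time $\ell$ merged. Thus $H^\dagger$ is a time-reversed copy of $H$.

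Let $\mathcal L=\nabla^{\mathsf T}\nabla$, acting on functions that vanish at the root. By rotating each edge a quarter turn, we also regard an edge function of $H$ as an antisymmetric function on the directed edges of $H^\dagger$. We use standard facts on electrical networks [20].

**Step 1: a spanning-tree representation.** For uniform offsets, $x^*$ is uniform on the Voronoi cell
$$\mathcal V=\{x:\ \mathcal E(x)\le\mathcal E(x-h)\text{ for all integer }h\},$$
which has volume one.

Fix a vertex $f_0$ of $H^\dagger$. Let $\tau$ be a uniform spanning tree of $H^\dagger$, directed toward $f_0$. Put $\eta=\frac12$ on the directed edges of $\tau$. On the other edges, let $\eta$ be independent and uniform on $(-\frac12,\frac12)$. We claim that
$$x^*\ \overset{d}{=}\ \mathcal L^{-1}\nabla^{\mathsf T}\eta. \tag{9}$$
This is the decomposition of [14] and [15, Theorem 7.5] in planar dual form. We include a proof.

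First, the right side of (9) lies in $\mathcal V$. Indeed, calling it $x$, every integer $h$ satisfies
$$\langle\nabla x,\nabla h\rangle=\langle\eta,\nabla h\rangle\le\tfrac12\|\nabla h\|_1\le\tfrac12\|\nabla h\|^2 .$$

Second, the edges outside $\tau$ form a spanning tree of $H$, on which $\nabla^{\mathsf T}$ has determinant $\pm1$. Given $\tau$, the point $x$ is therefore uniform on a parallelepiped of volume $1/\det\mathcal L$. By the matrix-tree theorem, these volumes sum to one.

Third, the parallelepipeds are disjoint. Suppose $(\tau,\eta)$ and $(\tau',\eta')$ give the same point. Then $\eta-\eta'$ is divergence-free on $H$. Hence it is the gradient of a function $\chi$ on $H^\dagger$ with $\chi(f_0)=0$. Along $\tau$ we have $\eta\ge\eta'$, so $\chi$ is nondecreasing toward $f_0$, and $\chi\le0$. By symmetry, $\chi\ge0$. Thus $\eta=\eta'$ and $\tau=\tau'$. This proves (9).

**Step 2: two electrical estimates.** The effective resistance between nodes in rows $t$ and $t'$ is at most
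$$C\big(\log W+|t-t'|/W\big). \tag{10}$$
To see this, run a random path backward from each node until it reaches row $0$. Draw its first $W-1$ lateral steps from Pólya's urn, and use fair steps afterwards. Before step $i$, the path is uniform on $\min(i,W)$ nodes. Its mean flow in that step therefore has squared norm at most $1/\min(i,W)$. The two mean flows coincide once both paths have made $W-1$ steps. Thomson's principle, applied to their difference, gives (10). The same bound holds in $H^\dagger$.

Let $t_1\le t_2$ be the rows of $v$ and $v'$, in increasing order. Put $\phi=\mathcal L^{-1}(\mathbf 1_v-\mathbf 1_{v'})$, where the indicator of the root is zero, and let $j=\nabla\phi$. This is a unit current, so $|j|\le1$. By (10), $\|j\|^2\le C\log W$.

Let $E_t$ be the sum of $j_e^2$ over layer $t$. For $t\ge t_2$, the net current through layer $t$ is zero, and $\phi$ is harmonic in all later rows. Summation by parts gives
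$$\sum_{i\ge t}E_i=-\sum_{e\in\text{layer }t}j_e\big(\phi(e^-)-\bar\phi_t\big)\le CW E_t .$$
Here $e^-$ is the endpoint of $e$ in row $t$, and $\bar\phi_t$ is the mean of that row. The inequality follows from Cauchy–Schwarz and the Poincaré inequality on a cycle, because neighboring nodes of row $t$ are joined by two edges of layer $t$.

The same argument gives $\sum_{i\le t}E_i\le CWE_t$ for $t<t_1$. Summing these bounds over $t$, and using $t_2-t_1\le2W$, we obtain $\sum_t|t-t_1|E_t\le CW\|j\|^2$.

Choose $f_0$ at time $t_1$, and let $G$ be the Green function of $H^\dagger$ grounded at $f_0$. Then $G(f,f)$ is the resistance from $f$ to $f_0$. By (10),
$$\sum_{\vec e:\,f\to f'}j(\vec e)^2\,G(f,f)\le C\log^2W, \tag{11}$$
where the sum is over the directed edges of $H^\dagger$.

**Step 3: an exponential moment.** By (9), $x^*(v)-x^*(v')$ has the law of $\langle j,\eta\rangle$. Let $|\lambda|\le1$. On functions that vanish at $f_0$, define
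$$(\mathcal M_\lambda\chi)(f)=\sum_{\vec e:\,f\to f'}e^{\lambda j(\vec e)}\big(\chi(f)-\chi(f')\big).$$
The directed matrix-tree theorem states that $\det\mathcal M_\lambda=\sum_\tau\prod_{\vec e\in\tau}e^{\lambda j(\vec e)}$. Integrating over the uniform coordinates of $\eta$, we get
$$\mathbb E e^{2\lambda\langle j,\eta\rangle}\le e^{\lambda^2\|j\|^2/6}\,\frac{\det\mathcal M_\lambda}{\det\mathcal M_0}.$$

Note that $G=\mathcal M_0^{-1}$. Put $X=G^{1/2}(\mathcal M_\lambda-\mathcal M_0)G^{1/2}$. The ratio of determinants is
$$\det(I+X)\le\exp\big(\operatorname{tr}X+\tfrac12\|X\|_{\rm HS}^2\big).$$
This inequality follows by applying $y\le e^{y-1}$ to the eigenvalues of $(I+X)^{\mathsf T}(I+X)$.

For the trace, we have
$$\operatorname{tr}X=\sum_{\vec e:\,f\to f'}\big(e^{\lambda j(\vec e)}-1\big)\big(G(f,f)-G(f,f')\big).$$
The part linear in $\lambda$ vanishes. The terms with $G(f,f)$ cancel because the gradient $j$ sums to zero around each face. The terms with $G(f,f')$ cancel by antisymmetry. Since $0\le G(f,f)-G(f,f')\le1$, it follows that $\operatorname{tr}X\le2\lambda^2\|j\|^2$.

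For the norm, write $B\chi(\vec e)=\chi(f)$ and $\partial\chi(\vec e)=\chi(f)-\chi(f')$. Then
$$\mathcal M_\lambda-\mathcal M_0=B^{\mathsf T}\operatorname{diag}(e^{\lambda j}-1)\,\partial,\qquad \partial^{\mathsf T}\partial=2\mathcal M_0 .$$
Thus $\partial G^{1/2}$ has operator norm $\sqrt2$, and (11) gives
$$\|X\|_{\rm HS}^2\le2\sum_{\vec e:\,f\to f'}\big(e^{\lambda j(\vec e)}-1\big)^2G(f,f)\le C\lambda^2\log^2W .$$

Altogether, $\mathbb Ee^{2\lambda\langle j,\eta\rangle}\le\exp(C\lambda^2\log^2W)$. Take $\lambda=\pm(\log n)^{-1/2}$. By Markov's inequality, the probability in the lemma is at most $2\exp\big(C\log n-2K/\sqrt{\log n}\big)$. This is at most $n^{-12}$ when $C_1$ is large. ∎

## Appendix E: Proof for Theorem 1

By Proposition 1(iii), $\nabla g^\kappa(e)$ is a linear form in $w$ whose coefficient vector has norm at most $C\sigma$. Bernstein's inequality and a union bound give, for each schedule,
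$$\mathbb P\big(\|\nabla g^\kappa\|_\infty>\tfrac12C_0\sigma\log n\big)\le n^{-10}, \tag{12}$$
provided that $C_0$ is large. This fixes $C_0$. Note also that $K=o(\sigma)$ by Assumption 2.

By (2), the minimizer of $J$ over all integer heights is $h^*=g^*+x^*(-g^*)$. By Lemma 2 and the bound $Q\le n$,
$$\mathbb EJ(h^*)=\mathbb EJ(g^*)+Q+O(n^{-2}).$$

Lemmas 2 and 3, together with (12), show that $\|\nabla h^*\|_\infty\le\rho$ outside an event of probability at most $Cn^{-10}$. Outside that event, $J_{\rm opt}=J(h^*)$. On that event, $0\le J_{\rm opt}-J(h^*)\le J(0)=\frac12\|\xi\|^2$. By Cauchy–Schwarz, it contributes at most $C\sigma^2n^{-4}$ to the expectation. This proves (3).

Now let $h$ be the height produced by any policy, and let $\kappa=\kappa_{S,m,1}$. This height is bounded and $\kappa$-adapted. It is also integer-valued, so $\mathcal E(h-g^\kappa)\ge\mathcal E(x^*(-g^\kappa))$. Proposition 1(i) and Lemma 2 give
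$$\mathbb EJ(h)\ge\mathbb EJ(g^*)+\Lambda(\kappa)+(1-n^{-3})Q .$$
Subtracting (3) completes the proof. ∎

## Appendix F: Proof for Theorem 2

The first two assertions hold by construction. For the third, we consider minimizations over a slab of consecutive rows. The first row, and possibly the last, are fixed at arbitrary real vectors. All other rows are congruent to $\omega$. For deterministic boundary rows, the minimizer is almost surely unique. We use two facts.

*Comparison.* Edge by edge, we have
$$\mathcal E(x\vee x')+\mathcal E(x\wedge x')\le\mathcal E(x)+\mathcal E(x'). \tag{13}$$
Hence ordered boundary rows give ordered minimizers, provided that one of the two minimizers is unique. Adding an integer to all boundary values adds that integer to the minimizer.

*Tilting.* Suppose the two boundary rows of a slab of $\ell$ layers are constants $\beta$ and $\beta'$. Their linear interpolation is harmonic and has energy $W(\beta-\beta')^2/\ell$. Subtracting it leaves a problem with zero boundary rows and with offsets that are again uniform. The two minimum energies differ by exactly $W(\beta-\beta')^2/\ell$.

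**Step 1: the rows stay bounded.** Let $t_i=iM$, for $0\le i\le N$, be the decision times. Step 3 of the algorithm occurs at time $t_N$. Let $\mathcal G$ be the event that the following hold.

(a) For each $i\le N$, the minimizer on rows $t_i,\dots,L$ with first row zero and last row free is bounded by $K$ in absolute value on the rows up to $t_i+M+R$.

(b) For each $i<N$ and each sign, the minimizer on rows $t_i,\dots,t_i+M+R$ with boundary rows $\pm4K$ and $0$ lies within $2K$ of their linear interpolation.

Lemma 3 controls (a) directly. For (b), first tilt to zero boundary rows, and call the resulting minimizer $x^\circ$. Let $\tilde x$ be the minimizer for the same offsets with the last row free. If $\|\tilde x\|_\infty\le K$, comparison gives $x^\circ-K\le\tilde x\le x^\circ+K$, and so $\|x^\circ\|_\infty\le2K$. Thus Lemma 3 controls (b) as well, and
$$\mathbb P(\mathcal G^c)\le3Ln\cdot n^{-12}\le n^{-10}.$$

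On $\mathcal G$, we claim that $\|x_{t_i}\|_\infty\le4K$ for every $i$. This holds for $i=0$. If it holds for some $i<N$, then the plan made at time $t_i$ lies between the two minimizers in (b). The plan is therefore bounded by $6K$. Its row $t_i+M$ is bounded by
$$4K\frac{R}{M+R}+2K\le4K,$$
which proves the claim.

By (a) and comparison, any optimal continuation from $x_{t_i}$ to row $L$ is bounded by $5K$ on the rows up to $t_i+M+R$. In particular, no entry is replaced on output when $\mathcal G$ occurs.

**Step 2: the regret of one decision.** Work on $\mathcal G$. Let $\Phi_t(p)$ be the least energy of layers $t,\dots,L-1$ when row $t$ equals $p$. For $i<N$, let $U_i$ be the energy of $x$ in layers $t_i,\dots,t_{i+1}-1$. Then
$$\mathcal E(x)-\mathcal E(x^*)=\sum_{i<N}r_i,\qquad r_i=U_i+\Phi_{t_{i+1}}(x_{t_{i+1}})-\Phi_{t_i}(x_{t_i}).$$

Fix $i$. For real rows $p$ and $q$, let $F(p,q)$ be the least energy of the slab from row $t_{i+1}$ to row $t_{i+1}+R$ with these boundary rows.

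Now take $p=x_{t_{i+1}}$. Choose an optimal continuation from $x_{t_i}$. Let $p'$ and $q$ be its rows $t_{i+1}$ and $t_{i+1}+R$, and let $U_i'$ be its energy in the first $M$ layers. Then
$$
\begin{aligned}
U_i+F(p,0)&\le U_i'+F(p',0),\\
\Phi_{t_{i+1}}(p)&\le F(p,q)+\Phi_{t_{i+1}+R}(q),\\
\Phi_{t_i}(x_{t_i})&=U_i'+F(p',q)+\Phi_{t_{i+1}+R}(q).
\end{aligned}
$$
The first line expresses the optimality of the plan. Combining the three lines gives
$$r_i\le F(p',0)-F(p,0)+F(p,q)-F(p',q). \tag{14}$$
By Step 1, the rows $p$, $p'$, and $q$ are bounded by $5K$.

**Step 3: reduction to constant rows.** Let $\mathbf k$ be the constant row $5K$. For rows $p,q$ between $-\mathbf k$ and $\mathbf k$, define
$$\Gamma(p,q)=F(p,-\mathbf k)+F(-\mathbf k,q)-F(p,q)-F(-\mathbf k,-\mathbf k).$$
If $p\le\tilde p$ and $q\le\tilde q$, then (13) gives
$$F(\tilde p,\tilde q)+F(p,q)\le F(\tilde p,q)+F(p,\tilde q).$$
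Hence $\Gamma$ is nondecreasing in each argument, and $0\le\Gamma\le\Gamma(\mathbf k,\mathbf k)$. The right side of (14) equals
$$\Gamma(p,0)-\Gamma(p',0)+\Gamma(p',q)-\Gamma(p,q),$$
which is at most $2\Gamma(\mathbf k,\mathbf k)$.

This last quantity involves only deterministic constant rows. By tilting,
$$\mathbb E\,\Gamma(\mathbf k,\mathbf k)=\frac{2W(10K)^2}{R}.$$
Since $N\le L/M$, we conclude that
$$\mathbb E\big[\mathcal E(x)\mathbf 1_{\mathcal G}\big]\le Q+\frac{400\,nK^2}{MR}.$$

Finally, the output always satisfies $\mathcal E(x)\le144nK^2$. The event $\mathcal G^c$ therefore contributes at most $144K^2n^{-9}\le nK^2/(MR)$. ∎

## Appendix G: Proof for Theorem 3

The lower bound follows from Theorem 1 and Lemma 1. The error term is negligible, since $\Lambda(\kappa_{S,m,1})\ge n\sigma^2/(CS^2)$ and $S^2\le n$. It remains to construct a policy.

**The policy.** Choose integers $1\le R\le M$ such that $M$ is a multiple of $m$ and $M+R\le S+1$. Their values are fixed below. Let $\kappa=\kappa_{S,M,R}$. Run Algorithm 1 with $\omega=-g^\kappa \bmod 1$, and set $h=g^\kappa+x$. This is an integer height.

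The decision at time $iM$ uses the rows of $g^\kappa$ before $(i+1)M+R$. By the definition of $\kappa$, those rows depend only on the layers before $iM+S$. Since $iM$ is a replanning time, $h$ is $\kappa_{S,m,1}$-adapted.

**Its cost.** Put $\delta=g^\kappa-g^*$. By (2),
$$\mathbb EJ(h)=\mathbb EJ(g^*)+\Lambda(\kappa)+\mathbb E\,\mathcal E(x)+\mathbb E\langle\nabla x,\nabla\delta\rangle .$$
Theorem 2 and Lemma 2 give $\mathbb E\,\mathcal E(x)\le Q+CnK^2/(MR)+n^{-2}$.

For the last term, let $\bar x$ be the mean of the output under uniform offsets. By Lemma 2, each entry of $\mathbb E[x\mid\delta]-\bar x$ has absolute value at most $6Kn^{-3}$. Moreover, $\delta$ is centered and $\mathbb E\|\nabla\delta\|^2=2\Lambda(\kappa)\le\sigma^2n/2$. Therefore
$$\big|\mathbb E\langle\nabla x,\nabla\delta\rangle\big|\le12K\sigma n^{-2}.$$

**Feasibility.** Let $b=\lfloor C_0\sigma\log n\rfloor$, so that $b\le\rho$. The fleet follows $h$ until the first layer in which some $|\nabla h(e)|$ exceeds $b$. From that layer on, it splits the vehicles at each vertex as evenly as possible. Even splitting preserves the bound $|u_e-\rho|\le b$, so this is a valid policy.

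Since $\|\nabla x\|_\infty\le12K=o(\sigma)$, the switch has probability at most $n^{-10}$ by (12). The cost of the actual motion is always at most $2nb^2+\|\xi\|^2$. By Cauchy–Schwarz, the switch adds at most $C\sigma^2/n$ to the expected cost. Subtracting (3), we obtain
$$n\,\Delta(S,m)\le\Lambda(\kappa_{S,M,R})+\frac{CnK^2}{MR}+\frac{C\sigma^2}n. \tag{15}$$

**Choice of $M$ and $R$.** By passing to subsequences, we may assume that $S-m$ is either constant or tends to infinity.

If $S-m$ is constant, take $R=1$ and $M=m$. By Lemma 1, the first term of (15) has the claimed asymptotics and is of order $n\sigma^2/S$. The second term is $O(nK^2/S)$, which is negligible because $K=o(\sigma)$.

If $S-m\to\infty$, let $\nu=\sqrt{K/\sigma}$, so that $\nu\to0$. Take $R=\lceil\nu(S-m)\rceil$, and let $M$ be the smallest multiple of $m$ that is at least $R$. Then $m\le M<m+R$. With $S'=S-R+1$, we have $S'\sim S$ and $S'-M\sim S-m$. In particular, $M+R\le S+1$ eventually. By Lemma 1,
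$$\Lambda(\kappa_{S,M,R})\sim\frac{n\sigma^2}{4\pi S(S-m)}\sim\Lambda(\kappa_{S,m,1}).$$
Also $M\ge\max\{m,\nu(S-m)\}\ge\nu S/2$, so
$$\frac{K^2}{MR}\le\frac{2K^2}{\nu^2S(S-m)}=\frac{2K\sigma}{S(S-m)}=o\Big(\frac{\sigma^2}{S(S-m)}\Big).$$

In both cases, (15) matches the lower bound. The formula for $m=S$ follows from $\varphi(0)=1$ and $\varphi(S)\to0$. ∎
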